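# The Cost of Playing Greedily against Hedge

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adversary distributes one unit of penalty over $N$ options in each round, aiming to maximize the cumulative loss of Hedge. The best binary strategy is greedy, and we measure how far it can fall short of the best fractional strategy. Let $\beta=e^{-\eta}$ be the Hedge parameter, and let $\gamma(\beta)$ be the supremum of the ratio of the optimal loss to the greedy loss, over all numbers of options, game lengths and initial weights. We prove that $\gamma=1+\eta^2/8+O(\eta^{7/3})$ as $\beta\to1$, and that $\gamma=(1+o(1))\eta$ as $\beta\to0$. For every $\beta\in(0,1)$ we also find the exact worst additive gap in the limit where the squares of the greedy bets have vanishing sum. It equals $(\ln S)/(1-\beta)$, where $S$ is Specht's ratio.

**Keywords**

Hedge Algorithm, Adversary, Greedy Algorithm, Fractional Penalties, Integrality Gap, Randomized Rounding

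## 1. Introduction

Path selection, load distribution and interdiction can be modeled as repeated games in which a player spreads a bet over several options, and an opponent spreads a limited penalty over the same options. Anagnostou and Lambrou [1] asked how much loss the opponent can inflict on a player who uses Hedge. They showed that greedy play is optimal among binary strategies, and they argued from numerical and analytical evidence that it is close to optimal among all strategies.

In this paper we determine how close it is. In Section 2 we formulate the problem; in Section 3 we give bounds that hold for every Hedge parameter; in Section 4 we construct games in which greedy play does badly; and in Section 5 we prove a matching bound for slowly adapting players. Our main result is that, as the learning rate $\eta$ tends to zero, the worst relative advantage of fractional penalties is asymptotic to $\eta^2/8$.

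### 1.1. The Game and the Hedge Algorithm

There are $N$ options and $T$ rounds. In round $t=0,\dots,T-1$ the adversary chooses penalties $\ell_i^t\ge0$ with $\sum_i\ell_i^t=1$. We call the whole sequence a *scheme*. A scheme is *binary* if every penalty is 0 or 1.

Hedge [2] has a parameter $\beta\in(0,1)$ and positive initial weights $w_i$ with sum 1. Its weights and bets are

$$X_i^t=\sum_{s<t}\ell_i^s,\qquad w_i^t=w_i\beta^{X_i^t},\qquad W_t=\sum_iw_i^t,\qquad p_i^t=w_i^t/W_t .$$

The player loses $L^t=\sum_ip_i^t\ell_i^t$ in round $t$, and $L=\sum_tL^t$ in total. Let $L_{\max}$ be the maximum of $L$ over all schemes.

The *greedy* scheme always puts the whole penalty on a largest bet. We write $\pi_t$ for that bet, $W_t^g$ for the total weight under greedy play, and $L_g=\sum_t\pi_t$. Throughout, $\eta=\ln(1/\beta)$ and $\theta=1-\beta$.

### 1.2. Earlier Work

The closest work is [1] and its sequel [3]. The sequel compares the optimal and greedy schemes in two option games, and gives the best rotating weights for $N$ options. With two equal initial weights, greedy play gains $\frac12(\frac12+\frac1{1+\beta})$ per round in the long run, whereas one fractional round raises this rate to $1/(1+\sqrt\beta)$. The ratio of these rates is $1+\eta^3/64+O(\eta^4)$. Guo and Mu [4] have studied optimal and myopic play against Hedge in $2\times2$ zero-sum games.

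For general zero-sum games, Assos, Dagan and Daskalakis [5] have solved the continuous time problem and shown that the discrete time optimum exceeds it by at most $\eta T/2$. Su and Vlatakis-Gkaragkounis [6] have shown that myopic pure play is within the player's regret bound of the best mixed play. For equal initial weights this gives

$$L_{\max}-L_g\le(\ln N)/\eta+\eta T/8 .$$

They also use cumulative rounding to turn mixed strategies into pure ones.

### 1.3. Worst Case Analysis of the Greedy Adversary

Let $\gamma(\beta)$ be the supremum of $L_{\max}/L_g$ over all games with parameter $\beta$. We obtain the following results.

1. As $\beta\to1$, $\gamma=1+\eta^2/8+O(\eta^{7/3})$. The worst games are thus worse, by a factor of order $1/\eta$, than the rotation of [3] suggests.
2. For every $\beta$, $\gamma\le\eta/\theta$. As $\beta\to0$ this is asymptotically attained, even with equal initial weights.
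3. For every $\beta$, the worst value of $L_{\max}-L_g$ in the limit $\sum_t\pi_t^2\to0$ is exactly
$$\frac1\theta\Big(\frac\eta\theta-1-\ln\frac\eta\theta\Big).$$

Our estimates also cover the usual tuning $\eta=\sqrt{8\ln N/T}$ with equal initial weights. When this $\eta$ is small they give $L_{\max}-L_g=O(\sqrt{\ln N/T})$, where the regret bound gives $O(\sqrt{T\ln N})$.

### 1.4. Interpretation

In the interdiction model of [1], the adversary is a defender who assigns filters to resources, and the player is an attacker. A binary defender guards one resource at a time. Our examples show what a fractional defender can do better. By first guarding many lightly attacked resources thinly, the defender drives the attack toward the remaining resources, and can then guard those at full strength.

## 2. Problem Formulation

**Problem 1.** *Given $\beta\in(0,1)$, estimate*

$$\gamma(\beta)=\sup_{N,\,T,\,\boldsymbol w}\ \frac{L_{\max}}{L_g}.$$

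We use three auxiliary quantities:

$$h(x)=1-\theta x-\beta^x,\qquad \psi(x)=-\ln(1-x)-x,\qquad S=\max_{0\le x\le1}\frac{1-\theta x}{\beta^x}.$$

The function $h$ is concave on $[0,1]$, vanishes at both ends, and has $|h''|\le\eta^2$. Therefore

$$0\le h(x)\le\eta^2x(1-x)/2. \tag{1}$$

The number $S$ is Specht's ratio [7]. Differentiation gives $\ln S=\eta/\theta-1-\ln(\eta/\theta)$. Clearly $S\le1/\beta$, and Hoeffding's lemma for a Bernoulli variable gives $\ln S\le\eta^2/8$.

The update rule can be written as

$$W_{t+1}/W_t=1-\theta L^t-\sum_ip_i^th(\ell_i^t). \tag{2}$$

This implies the potential bound of Freund and Schapire [2],

$$\theta L\le\ln(1/W_T). \tag{3}$$

## 3. Binary and Greedy Schemes

### 3.1. Tokens

For each option $i$ and integer $k\ge0$, introduce a *token* $a=(i,k)$ of size $u_a=w_i\beta^k$. The sizes add up to $1/\theta$. A binary round takes the next token of some option and lowers the total weight by $\theta u_a$. The greedy scheme takes tokens in nonincreasing order of size.

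The optimality of greedy play among binary schemes is the main result of [1], where the argument is given for two options. We need a quantitative version for all $N$.

**Lemma 1.** *Every binary scheme satisfies $L\le L_g-(W_T-W_T^g)/\theta$.*

**Proof.** If the scheme takes sizes $u_0,\dots,u_{T-1}$, its loss is

$$\sum_t\frac{u_t}{1-\theta\sum_{s<t}u_s}.$$

This expression is defined for any order of the tokens. Suppose that $u<u'$ are consecutive and the preceding total weight is $W$. Exchanging them increases the expression by

$$\frac{\theta uu'}{W}\Big(\frac1{W-\theta u'}-\frac1{W-\theta u}\Big)>0 .$$

We may therefore sort the sizes in nonincreasing order. Each $u_t$ is then at most the corresponding greedy size $u_t^g$, and each denominator is at least $W_t^g$. Since $W_t^g\le1$, it follows that

$$L_g-L\ge\sum_t(u_t^g-u_t)=(W_T-W_T^g)/\theta .\qquad\square$$

For an arbitrary scheme, define the *coverage* of $a=(i,k)$ at time $t$ by $y_a^t=\min\{1,(X_i^t-k)_+\}$. Let $\varphi$ be the piecewise linear function that agrees with $\beta^x$ at the integers, and put

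$$V_t=\sum_iw_i\varphi(X_i^t)=1-\theta\sum_ay_a^tu_a .$$

The coverages lie in $[0,1]$ and add up to $t$, so $\sum_ay_a^tu_a$ is at most the sum of the $t$ largest sizes. Also $\varphi(x)\le S\beta^x$. Hence

$$W_t^g\le V_t\le SW_t,\qquad V_t-W_t=\sum_au_ah(y_a^t). \tag{4}$$

### 3.2. Bounds for Every Hedge Parameter

**Proposition 1.** *For every $\beta\in(0,1)$ and every game:*

*(a) Every scheme satisfies $\ln(1/W_T)\le\eta L_g$. Consequently $L_{\max}\le(\eta/\theta)L_g$.*

*(b)* $\displaystyle L_{\max}\le L_g+\frac{\ln S}{\theta}+\frac{\theta}{2\beta}\sum_t\pi_t^2 .$

**Proof.** (a) For $s\ge0$ define $m(s)\le\max_iw_i$ by

$$\sum_i\big(\ln(w_i/m(s))\big)_+=\eta s .$$

By convexity, the least total weight reachable with total penalty $s$ is $W^*(s)=\sum_i\min\{w_i,m(s)\}$. This is the endpoint problem of [5], specialized to our game. Except at finitely many points, $dW^*/ds=-\eta\,m(s)$. The function

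$$\pi^*(s)=\frac{m(s)}{W^*(s)}=\frac1{\sum_i\min\{w_i/m(s),1\}}$$

is nonincreasing. Therefore

$$\ln(1/W_T)\le\eta\int_0^T\pi^*(s)\,ds\le\eta\sum_{t<T}\pi^*(t).$$

Let $\bar w$ be the largest weight at time $t$ under greedy play. Pushing every weight below $m(t)$ takes more than $t$ units of penalty, so $\bar w\ge m(t)$. Thus $w_i^t/\bar w\le\min\{w_i/m(t),1\}$ for every $i$, which gives $\pi_t\ge\pi^*(t)$. This proves the first assertion, and (3) gives the second.

(b) By (3) and (4),

$$\theta L\le\ln S+\ln(1/W_T^g)=\ln S+\theta L_g+\sum_t\psi(\theta\pi_t).$$

Finally, $\psi(x)\le x^2/(2\beta)$ for $0\le x\le\theta$. $\square$

## 4. Games in Which Greedy Play Does Badly

**Proposition 2.**

*(a) For every $\beta\in(0,1)$ and $\varepsilon>0$ there is a game with $\sum_t\pi_t^2\le\varepsilon$ and $L_{\max}-L_g\ge(\ln S)/\theta-\varepsilon$.*

*(b) As $\beta\to1$, $\gamma\ge1+\eta^2/8-O(\eta^{5/2})$.*

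*(c) As $\beta\to0$, $\gamma\ge\eta-O(\sqrt{\eta\ln\eta})$, even if only equal initial weights are allowed.*

**Proof.** We use unnormalized weights. Suppose that a run of binary rounds, all on bets of size at most $\delta$, lowers the total weight from $W$ to $W'$. By (2), the loss of the run, multiplied by $\theta$, lies between $(1-\delta)\ln(W/W')$ and $\ln(W/W')$.

For (a) and (b), fix $\kappa>0$, $f\in(0,1)$ and an integer $M\ge1$. Take $n$ light options of weight 1 and $\kappa n$ heavy options of weight $B=\beta^{-M}$, and let $T=(\kappa M+f)n$. We take $\kappa$ and $f$ rational and let $n\to\infty$ through suitable multiples. The limits are continuous in $\kappa$ and $f$, so real values may be used afterwards.

The greedy scheme penalizes each heavy option $M$ times, and then $fn$ options of weight 1. Its bets are $O(1/n)$. Hence $\sum_t\pi_t^2\to0$ and

$$\theta L_g\to\ln\frac{1+\kappa B}{\kappa+1-\theta f}. \tag{5}$$

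Our scheme uses its first $fn$ rounds to give a total penalty $f$ to every light option. It then penalizes the heavy options in rotation, $M$ times each. The loss of this second stage, multiplied by $\theta$, tends to

$$\ln\frac{\beta^f+\kappa B}{\beta^f+\kappa}. \tag{6}$$

(a) Spread the penalty evenly in the first stage, and ignore the loss of that stage. The difference between (6) and (5) is

$$\ln\frac{\kappa+1-\theta f}{\kappa+\beta^f}-\ln\frac{1+\kappa B}{\beta^f+\kappa B}.$$

Choose $f$ to attain the maximum that defines $S$, then $\kappa$ small, and then $M$ large. The difference comes arbitrarily close to $\ln S$.

(b) Take $f=1/2$. In each round of the first stage, give penalty $1/2$ to each of two unused light options. Put

$$z=1-\sqrt\beta,\qquad c_0=\kappa+\sqrt\beta,\qquad c_1=\kappa B+\sqrt\beta .$$

Such a round has loss $1/W_t$ and lowers the total weight by $2z$. Since $\theta/(2z)=1-z/2$, in the limit

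$$\theta L=\Big(1-\frac z2\Big)\ln\frac{c_1+z}{c_1}+\ln\frac{c_1}{c_0},\qquad \theta L_g=\ln\frac{c_1+z}{c_0+z^2/2}. \tag{7}$$

It follows that $\theta L_g\le(c_1-c_0+z)/c_0$, and that

$$\theta(L-L_g)=\ln\Big(1+\frac{z^2}{2c_0}\Big)-\frac z2\ln\Big(1+\frac z{c_1}\Big)\ge\frac{z^2}2\Big(\frac{c_1-c_0}{c_0c_1}-\frac{z^2}{4c_0^2}\Big).$$

Choose $\kappa=\sqrt\eta$ and $M=\lceil1/\eta\rceil$. Then $c_0,c_1=1+O(\sqrt\eta)$, $c_1-c_0=\Theta(\sqrt\eta)$ and $z=\eta/2+O(\eta^2)$. Dividing the two estimates gives

$$L/L_g-1\ge(\eta^2/8)\big(1-O(\sqrt\eta)\big).$$

(c) Take $(1+\kappa)n$ options of weight 1, with $\kappa\le1$, and let $T=(\kappa+f)n$. Then

$$L_g\le\frac{T}{N-T}=\frac{\kappa+f}{1-f}.$$

Our scheme spreads the first $fn$ rounds evenly over $n$ options, and then penalizes each of the other $\kappa n$ options once. In the limit,

$$L\ge\ln\frac{\beta^f+\kappa}{\beta^f+\beta\kappa}\ge\eta f-\ln\frac2\kappa .$$

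The choice $\kappa=1/\eta$, $f=\sqrt{\ln\eta/\eta}$ proves the claim. $\square$

Setting $\kappa=0$ in (7) gives a game with equal initial weights and limiting ratio $1+\eta^2/16+O(\eta^3)$. A gap of order $\eta^2$ therefore occurs under the standard initialization as well.

## 5. Near Optimality of Greedy Play under Slow Adaptation

Proposition 1(a) gives only $\gamma\le1+\eta/2+O(\eta^2)$. The following proposition removes the first order term and matches Proposition 2(b).

**Proposition 3.** *There are absolute constants $C$ and $\eta_0>0$ such that, for $\eta\le\eta_0$, every game satisfies*

*(a)* $L_{\max}\le(1+C\eta^3)L_g+(\ln S)/\theta$,

*(b)* $L_{\max}\le(1+\eta^2/8+C\eta^{7/3})L_g$.

The rotation in Section 1.2 shows that the order $\eta^3$ in (a) cannot be improved. With equal initial weights we have $L_g\le T/(\beta N)$, so (a) also gives the estimate for the usual tuning stated in Section 1.3.

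The proof occupies the rest of this section. The letter $C$ denotes absolute constants that may change from line to line, all $O(\cdot)$ terms have absolute constants, and $\eta$ is sufficiently small. Fix any scheme. By Proposition 1(a), $L\le2L_g$.

The idea is to round the scheme to a binary one. Rounding raises the expected final weight, and this is what fractional play gains. However, each fractional round pays a price for being fractional. We show that the gain and the price nearly cancel.

### 5.1. Short Games

Suppose that $T\le\eta^{-1/3}$. The function $\varphi$ is convex and $\varphi(x+1)=\beta\varphi(x)$. Thus, for $0\le\ell\le1$,

$$\varphi(x)-\varphi(x+\ell)\ge\theta\ell\varphi(x)\ge\theta\ell\beta^x .$$

Together with (4), this gives $\theta L^t\le(V_t-V_{t+1})/W_t\le S(1-V_{t+1}/V_t)$.

Put $s_t=-\ln(1-\theta\pi_t)$, and let $\bar s$ be the mean of these numbers. Since $V_T\ge W_T^g=e^{-T\bar s}$, the arithmetic-geometric mean inequality gives

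$$\theta L\le ST(1-e^{-\bar s}).$$

On the other hand, Taylor's formula gives

$$\theta L_g=\sum_t(1-e^{-s_t})\ge T(1-e^{-\bar s})-\frac12\sum_t(s_t-\bar s)^2 .$$

Since $\beta\le\pi_{t+1}/\pi_t\le1/\beta$, we have $s_t=\theta\pi_0(1+O(\eta T))$. Hence the last sum is at most $C\eta^3T^2\cdot\theta L_g$. Therefore $L\le S(1+C\eta^3T^2)L_g$, which proves (b) for short games.

### 5.2. Rounding a Fractional Scheme

We now allow any $T$. The next lemma is a form of unbiased matrix rounding [8].

**Lemma 2.** *There is a random binary scheme $\tilde\ell$ such that $\mathbb E\tilde\ell_i^t=\ell_i^t$ and $\tilde X_i^t\in\{\lfloor X_i^t\rfloor,\lceil X_i^t\rceil\}$ for all $i$ and $t$.*

**Proof.** Give each round $t$ a node with supply 1. Send flow $\ell_i^t$ from this node to a node $(i,t)$, and flow $X_i^{t+1}$ from $(i,t)$ to $(i,t+1)$. All nodes $(i,T)$ form one sink. Bound the flow on each arc by the floor and the ceiling of its present value. A flow polytope with integer bounds and supplies has integer vertices, so our flow is a convex combination of integer flows. These are the required binary schemes. $\square$

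Tildes will mark the quantities of the rounded scheme. We have $\mathbb E\tilde W_T=V_T$, so Lemma 1 gives

$$\mathbb E\tilde L\le L_g-\Delta,\qquad\text{where }\Delta=(V_T-W_T^g)/\theta\ge0 . \tag{8}$$

For a penalty vector $\ell$ and $x\in[0,1]^N$, define

$$r(x)=1-\sum_ix_i(1-\beta^{\ell_i}),\qquad J(x)=\sum_i\ell_i\ln(1-\theta x_i)-\ln r(x).$$

Let $J_t$ be the value of $J$ for $\ell=\ell^t$ and $x=p^t$. This is the price of round $t$, and it is zero when the round is binary. Since $r(p^t)=W_{t+1}/W_t$, we have the identity

$$\theta L=\ln(1/W_T)-\sum_tJ_t-\sum_{t,i}\ell_i^t\psi(\theta p_i^t).$$

Subtract the same identity for the rounded scheme and take expectations. Jensen's inequality gives $\mathbb E\ln\tilde W_T\le\ln V_T$. With (8) we obtain

$$\theta(L-L_g)\le\ln\frac{V_T}{W_T}-\theta\Delta-\sum_t(J_t-R_t), \tag{9}$$

where

$$R_t=\mathbb E\sum_i\tilde\ell_i^t\psi(\theta\tilde p_i^t)-\sum_i\ell_i^t\psi(\theta p_i^t).$$

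### 5.3. The Price of a Fractional Round

**Lemma 3.** *Fix a penalty vector $\ell$.*

*(a) If $x\ge0$ and $\sum_ix_i\le1$, then*

$$J(x)\ge\frac{\beta^2\eta^2}2\sum_ix_i(1-x_i)\ell_i(1-\ell_i)\ge\beta^2\sum_ix_i(1-x_i)h(\ell_i).$$

*(b) If $p$ is a probability vector with entries at most $P\le1$, and $0<\nu\le1$, then*

$$J(p)\ge(1-\theta P-2\theta^2)\sum_i\min\{p_i,\nu/\beta\}\,h(\ell_i)-C\eta^2\sum_i\ell_i(\nu-p_i)_+ .$$

**Proof.** (a) Add a coordinate 0 with $x_0=1-\sum_{i\ge1}x_i$ and $\ell_0=0$. Put $F(\zeta)=\ln\sum_{i\ge0}x_i\beta^{\zeta_i}$. If $I$ has distribution $\ell$ and $\mathbf e_I$ is the corresponding unit vector, then $J(x)=\mathbb EF(\mathbf e_I)-F(\ell)$.

On the unit cube, the second derivative of $F$ in a direction $\xi$ is $\eta^2$ times the variance of $\xi$ under a distribution whose entries are at least $\beta x_i$. It is therefore at least

$$\beta^2\eta^2\sum_{i<j}x_ix_j(\xi_i-\xi_j)^2 .$$

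For $\xi=\mathbf e_I-\ell$ we have $\mathbb E\xi=0$ and

$$\mathbb E(\xi_i-\xi_j)^2=\ell_i(1-\ell_i)+\ell_j(1-\ell_j)+2\ell_i\ell_j .$$

Taylor's formula gives the first inequality, and (1) gives the second.

(b) Put $q_i=\max\{p_i,\nu\}$. On $[0,1]^N$ we have $r\ge1-\eta$, so

$$\frac{\partial J}{\partial x_i}=\frac{\theta\ell_i+h(\ell_i)}{r(x)}-\frac{\theta\ell_i}{1-\theta x_i}=O(\eta^2\ell_i).$$

Hence $J(p)\ge J(q)-C\eta^2\sum_i\ell_i(\nu-p_i)_+$.

Next put $A=1-\theta\nu$ and $v_i=(q_i-\nu)/A$. Then $q_i-\nu\le v_i\le p_i$, so (a) applies to $v$. Moreover,

$$1-\theta q_i=A(1-\theta v_i),\qquad r(q)=A\,r(v)-\nu\sum_ih(\ell_i).$$

Since $A\,r(v)\le1$, these identities give $J(q)\ge J(v)+\nu\sum_ih(\ell_i)$.

Let $m_i=\min\{q_i,\nu/\beta\}$, so that $0\le m_i-\nu\le\theta m_i$. By (a),

$$J(q)\ge\sum_i\big[\nu+\beta^2(1-P)(m_i-\nu)\big]h(\ell_i)\ge\big(1-\theta(P+2\theta)\big)\sum_im_ih(\ell_i).$$

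As $m_i\ge\min\{p_i,\nu/\beta\}$, the proof is complete. $\square$

We now estimate $R_t$, omitting the superscript $t$. Put

$$\delta_i=\tilde X_i-X_i,\qquad D_i=\delta_i-\sum_jp_j\delta_j .$$

Then $\mathbb ED_i=0$ and $|D_i|\le2(1-p_i)$. Also $\tilde p_i=p_i(1-\eta D_i+O(\eta^2))$. Since $\psi'(x)=x/(1-x)$, it follows that

$$\psi(\theta\tilde p_i)=\psi(\theta p_i)-b_iD_i+O(\eta^4p_i^2),$$

where $b_i=O(\eta^3p_i^2)$ is not random. Furthermore,

$$|\mathbb E\,\tilde\ell_iD_i|=|\mathbb E\,(\tilde\ell_i-\ell_i)D_i|\le4(1-p_i)\ell_i(1-\ell_i).$$

From now on let $P=\max_{i,t}p_i^t$. By Lemma 3(a),

$$R_t\le C\eta^3\sum_ip_i^2(1-p_i)\ell_i(1-\ell_i)+C\eta^4L^t\le C\eta PJ_t+C\eta^4L^t .$$

Substitution in (9) gives

$$\theta(L-L_g)\le\ln\frac{V_T}{W_T}-\theta\Delta-(1-C\eta P)\sum_tJ_t+C\eta^4L . \tag{10}$$

Since $J_t\ge0$, $\Delta\ge0$ and $V_T\le SW_T$, this proves Proposition 3(a). It also proves (b) when $\theta L_g\ge1$, because then $(\ln S)/\theta\le(\eta^2/8)L_g$.

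### 5.4. The Remaining Games

Assume that $\theta L_g<1$ and $T>\eta^{-1/3}$. By Proposition 1(a), $e^{-2}\le W_t\le1$ for all $t$.

Let $\mu$ be the size of the last token taken by the greedy scheme, and write $y_a=y_a^T$. The greedy scheme takes the $T$ largest tokens, and $\sum_ay_a=T$. Therefore

$$\Delta=\sum_a\big[(1-y_a)(u_a-\mu)_++y_a(\mu-u_a)_+\big]. \tag{11}$$

Both the gain and the price will be compared with

$$\Gamma=\sum_a\min\{u_a,\mu\}\,h(y_a).$$

**Lemma 4.** *The following inequalities hold:*

$$\Gamma\le V_T-W_T\le\Gamma+\eta^2\Delta/2, \tag{12}$$

$$\sum_{t,i}\ell_i^t(\beta\mu-w_i^t)_+\le\Delta, \tag{13}$$

$$\Gamma\le\sum_{t,i}\min\{w_i^t,\mu\}\,h(\ell_i^t). \tag{14}$$

**Proof.** Inequality (12) follows from (4), (11) and $h(y)\le\eta^2(1-y)/2$.

The penalty $\ell_i^t$ raises the coverage of at most two tokens, by $\ell_i^t$ in total. Each of them has $\beta u_a\le w_i^t$, so $(\beta\mu-w_i^t)_+\le(\mu-u_a)_+$. Summing and using (11) gives (13).

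For (14), follow the sum that defines $\Gamma$ through the game, using $y_a^t$ in place of $y_a$. It starts at zero. Write $X_i^t=k+f$ with $k$ an integer and $0\le f<1$, and put $u=w_i\beta^k$ and $\ell=\ell_i^t$. Thus $w_i^t=u\beta^f$.

If $f+\ell\le1$, the contribution of option $i$ increases by $\min\{u,\mu\}\,[h(f+\ell)-h(f)]$. We have

$$h(f+\ell)-h(f)=\beta^fh(\ell)-\theta\ell(1-\beta^f)\le\beta^fh(\ell),$$

so the increase is at most $\min\{w_i^t,\mu\}h(\ell)$.

If $f+\ell>1$, the increase is

$$\min\{\beta u,\mu\}\,h(f+\ell-1)-\min\{u,\mu\}\,h(f).$$

The function $x\mapsto h(1-x)$ is concave and vanishes at 0, so it is subadditive. Hence $h(f+\ell-1)\le h(f)+h(\ell)$, and the increase is at most $\min\{\beta u,\mu\}h(\ell)\le\min\{w_i^t,\mu\}h(\ell)$. Summing over $i$ and $t$ proves (14). $\square$

Apply Lemma 3(b) in round $t$ with $\nu=\beta\mu/W_t$. This is allowed because (4) gives $W_t\ge W_t^g/S\ge\beta\mu$ for $t<T$. By (13), (14) and $e^{-2}\le W_t\le1$,

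$$\sum_tJ_t\ge(1-\theta P-2\theta^2)\Gamma-C\eta^2\Delta .$$

By (12),

$$\ln\frac{V_T}{W_T}\le\frac{\Gamma}{W_T}+C\eta^2\Delta .$$

Insert both estimates in (10). For small $\eta$ the term $-\theta\Delta$ absorbs all the terms $C\eta^2\Delta$, and we are left with

$$\theta(L-L_g)\le\Gamma\Big(\frac1{W_T}-1\Big)+C\eta P\,\Gamma+C\eta^2\Gamma+C\eta^4L . \tag{15}$$

We bound the first three terms in turn.

1. By (4) and (12), $\Gamma\le(S-1)W_T$. By Proposition 1(a), $1-W_T\le\eta L_g$. The first term is therefore at most $(S-1)\eta L_g$.
2. We have $\Gamma\le C\eta^2$ and $P\le e^2\pi_0$. Since $\pi_t\ge\beta^t\pi_0$, we also have $L_g\ge e^{-1}\pi_0\min\{T,1/\eta\}\ge e^{-1}\pi_0\eta^{-1/3}$. The second term is therefore at most $C\eta^{10/3}L_g$.
3. By (1) and (14), $\Gamma\le\eta^2L/2$. The third term is therefore at most $C\eta^4L_g$.

Divide (15) by $\theta L_g$. Since $(S-1)\eta/\theta\le\eta^2/8+C\eta^3$, we obtain

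$$L/L_g\le1+\eta^2/8+C\eta^{7/3}.$$

This completes the proof of Proposition 3. $\square$

## 6. Conclusion

We have determined the worst case quality of the greedy adversary at both ends of the range of the Hedge parameter. The ratio of the optimal loss to the greedy loss has supremum $1+\eta^2/8+O(\eta^{7/3})$ as $\beta\to1$, and $(1+o(1))\eta$ as $\beta\to0$. By Lemma 1, no binary scheme can improve on these guarantees. For every $\beta$, the worst additive gap in the limit $\sum_t\pi_t^2\to0$ is exactly $(\ln S)/(1-\beta)$.

Two questions remain open. We have not found the exact value of $\gamma(\beta)$ for intermediate $\beta$. For equal initial weights and $\beta\to1$, we have only placed the worst case coefficient of $\eta^2$ between $1/16$ and $1/8$.
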